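# Nyström quadrature and optimal low-rank approximation: exact Adamyan–Arov–Krein theorems for power and Gaussian kernels on the line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two rank-$n$ approximations of an integral operator with positive-semidefinite kernel. The first truncates the spectral expansion, and is optimal. The second replaces the underlying measure by a positive measure with $n$ atoms, as in the Nyström quadrature method. For several kernels of one real variable, we prove that the second can attain exactly the error of the first, in the operator norm of the reproducing kernel Hilbert space. For the kernels $(x+y)^{-\alpha}$ with $1\le\alpha\le2$, this holds for every finite-trace measure and every $n$. For the Gaussian kernel, it holds for every finite measure on an interval of $L$ bandwidths once $n+1\ge CL^6$, with $C$ an absolute constant, and for Gaussian measures for every $n$. The optimal nodes and weights are read off a single eigenfunction. These results extend the Adamyan–Arov–Krein theorem, for Hankel forms of positive measures, from the Hardy space to Bergman and Fock spaces, with no loss in constant or rank. In the same cases, the least squared-kernel discrepancy is within a factor $2n+1$ of the optimal rank-$n$ squared Hilbert–Schmidt error.

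## 1. Introduction

A positive-semidefinite (PSD) kernel $K$ and a measure $\mu$ define an integral operator $T_\mu$ on the reproducing kernel Hilbert space (RKHS) of $K$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. No operator of rank $n$ is closer to $T_\mu$ than $\lambda_{n+1}$. The Nyström quadrature method only has access to operators $T_\nu$, with $\nu$ a positive measure with $n$ atoms. We study the cost of this restriction.

### 1.1. Context and motivations

Gauthier [5] separates the *measure-based* scheme $T_\mu\approx T_\nu$ from the *projection-based* scheme used for kernel matrices. He shows that the squared-kernel discrepancy (SKD) $\|T_\mu-T_\nu\|^2_{\rm HS}$ dominates the squared Frobenius error of the latter, and proposes it as a surrogate criterion; see also [6, 11]. The value of this surrogate depends on how small $T_\mu-T_\nu$ can be. General bounds for positive quadrature [9, 17] apply to the SKD, but they involve the spectrum of the squared kernel and are not exact.

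Exact optimality is known in two related settings. For totally positive kernels, Melkman and Micchelli [16] proved that the projection-based scheme is optimal in spectral norm when the nodes are the zeros of the $(n+1)$-th eigenfunction. Total positivity does not suffice for the measure-based scheme (see Remark 3.5). For the Cauchy kernel $1/(x+y)$, the operator $T_\mu$ is a Hankel operator on the Hardy space. The theorem of Adamyan, Arov and Krein (AAK) [1] then provides a measure-based approximation with error $\lambda_{n+1}$; see also [2, 3, 7].

The AAK theorem rests on the shift being an isometry. Its weighted version [19] needs an expansive shift on one side of the form and a contractive shift on the other, which fails in the Bergman and Fock spaces. In these spaces, the usual correspondence between Hankel forms and bounded symbols holds only up to constants [12]. Zeros of eigenfunctions have been used as quadrature nodes for band-limited functions [21], and for the Gaussian kernel and measure [14]. We are not aware of an earlier proof that such rules attain $\lambda_{n+1}$ in a Bergman or Fock space.

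### 1.2. Contribution and organisation of the paper

We prove that

$$\min\big\{\|T_\mu-T_\nu\| : \nu\ge0\text{ has at most }n\text{ atoms}\big\}=\lambda_{n+1}\tag{1.1}$$

in each of the following cases.

- $K(x,y)=(x+y)^{-\alpha}$ on $(0,\infty)$ with $1\le\alpha\le2$, for every finite-trace $\mu$ and every $n$ (Theorem 3.2). The case $\alpha=1$ is the classical one, and $\alpha=2$ is the Bergman kernel.
- $K(x,y)=e^{-(x-y)^2/2}$ on $\mathbb R$, for every finite $\mu$ supported in an interval of length $L$ and every $n$ with $n+1\ge CL^6$ (Theorem 4.1).
- The same kernel, for every Gaussian $\mu$ and every $n$ (Theorem 4.1).

Section 2 constructs the optimal measure. From [1] we borrow the idea of representing the error by the unimodular symbol $\bar\phi/\phi$, with $\phi$ an eigenfunction. The obstacle is that $\phi$ may have non-real zeros, a phenomenon akin to the extraneous zeros of Bergman-space theory [10].

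In Section 3, we show that these zeros do not exist for $1\le\alpha\le2$. For the Gaussian kernel they can exist. In Section 4, we show that they are far from the nodes, and that a truncated symbol still yields an exact inequality. Section 5 draws the consequences for the SKD, and Section 6 is a concluding discussion. All proofs are in Appendix A.

## 2. Framework and notations

### 2.1. Operators and kernels

Let $K$ be a real PSD kernel on an open interval $\mathscr X$, with complex RKHS $\mathcal H$. The inner product $(\cdot\,|\,\cdot)$ is linear on the left, and $k_y=K(\cdot,y)$. We denote by $\mathcal T_+(K)$ the set of positive measures with $\int K(y,y)\,d\mu(y)<\infty$. For such a measure, or for a finitely supported signed measure, $T_\mu$ is the trace-class operator with $(T_\mu f\,|\,g)=\int f\bar g\,d\mu$.

We consider two families of kernels. In both, $\mathcal H$ is a space of holomorphic functions on a domain $\Omega\supset\mathscr X$, with $\|f\|^2=\int|f|^2d\sigma$; see [10, 22].

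**(K.1)** $K(x,y)=(x+y)^{-\alpha}$ on $\mathscr X=(0,\infty)$, with $\alpha\ge1$. Here $\Omega=\{\operatorname{Re}z>0\}$ and $d\sigma=\frac{\alpha-1}{\pi}(2\operatorname{Re}z)^{\alpha-2}dA$. For $\alpha=1$, $\mathcal H$ is the Hardy space, and $\sigma$ is $\frac1{2\pi}$ times arc length on $\partial\Omega$. We set $\beta_s(z)=(z-s)/(z+\bar s)$.

**(K.2)** $K(x,y)=e^{xy}$ on $\mathscr X=\mathbb R$. Here $\Omega=\mathbb C$ and $d\sigma=\pi^{-1}e^{-|z|^2}dA$. We set $\beta_s(z)=z-s$.

Let $\mathcal A^1$ be the space of holomorphic functions in $L^1(\sigma)$, or the Hardy space $H^1$ when $\alpha=1$. It contains all products of two elements of $\mathcal H$. We have $|g(y)|\le K(y,y)\|g\|_{\mathcal A^1}$, so that integration against $\mu\in\mathcal T_+(K)$ is continuous on $\mathcal A^1$.

In both families, $\beta_s$ maps $|k_s|^2\sigma$ to a rotation-invariant measure. For $F$ holomorphic, $\overline{F(\zeta)}/\zeta$ has mean zero on circles centred at $0$. Hence

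$$\int\frac{k_s}{\beta_s}\,\bar f\,d\sigma=0,\qquad f\in\mathcal H,\ s\in\Omega.\tag{2.1}$$

*Remark 2.1.* Property (1.1) is preserved by changes of variable. It is also preserved by $K(x,y)\mapsto a(x)a(y)K(x,y)$ for non-vanishing real $a$, with all measures divided by $a^2$. Thus (K.1) also covers $(1-xy)^{-\alpha}$ on $(-1,1)$ and $\cosh^{-\alpha}(x-y)$ on $\mathbb R$, and (K.2) covers the Gaussian kernel. In the monomial basis, $T_\mu$ is a weighted Hankel matrix of moments $m_k$. It equals $[\sqrt{(i+1)(j+1)}\,m_{i+j}]$ for $(1-xy)^{-2}$, and $[m_{i+j}/\sqrt{i!\,j!}]$ for $e^{xy}$. ⊲

### 2.2. The quadrature defined by an eigenfunction

From now on, $\mu\in\mathcal T_+(K)$ has more than $n$ support points, since (1.1) is otherwise trivial. Let $\phi_1,\phi_2,\dots$ be orthonormal eigenfunctions of $T_\mu$, real on $\mathscr X$. We write $\lambda=\lambda_{n+1}$ and $\phi=\phi_{n+1}$. The next two lemmas hold for (K.2), and for $(x+y)^{-\alpha}$ with any $\alpha>0$. The first is classical [4].

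**LEMMA 2.2.** *The positive eigenvalues of $T_\mu$ are simple. The function $\phi$ has exactly $n$ zeros $s_1<\dots<s_n$ in $\mathscr X$. They are simple, and lie in the convex hull of the support of $\mu$.*

**LEMMA 2.3.** *Let $\nu$ be a signed measure with at most $n$ atoms. Then $\|T_\mu-T_\nu\|\ge\lambda$. In case of equality, the atoms of $\nu$ are $s_1,\dots,s_n$ and its weights are positive.*

Set $S=\{s_1,\dots,s_n\}$ and $B=\prod_i\beta_{s_i}$. We fix the sign of $\phi$ so that $v=\phi/B$ is positive on $\mathscr X$. We define

$$\nu_n=\sum_{i=1}^nw_i\delta_{s_i},\qquad w_i=\int\ell_i\,d\mu,\qquad \ell_i=c_i\,\frac{\phi\,k_{s_i}}{\beta_{s_i}},\tag{2.2}$$

where the real constant $c_i$ is such that $\ell_i(s_i)=1$. Notice that $\ell_i\in\mathcal A^1$ and $\ell_i(s_j)=0$ for $j\neq i$.

Let $K_{0S}$ be the reproducing kernel of the subspace of functions vanishing on $S$, and let $\rho=\lambda^{-1}\phi\,\mu$. We have $\phi=\int k_y\,d\rho(y)$, and $\phi$ belongs to that subspace. Therefore

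$$\phi(z)=\int K_{0S}(z,y)\,d\rho(y),\tag{2.3}$$

where $B\rho$ is a non-zero positive measure that does not charge $S$.

**LEMMA 2.4.** *Assume that $\mathcal A^1$ has a dense subspace $\mathcal V$ such that every $g\in\mathcal V$ vanishing on $S$ lies in the $\mathcal A^1$-closure of $\phi\mathcal H$. Then*

$$\int g\,d(\mu-\nu_n)=\lambda\int g\,\frac{\bar\phi}{\phi}\,d\sigma,\qquad g\in\mathcal A^1,\tag{2.4}$$

*and $\|T_\mu-T_{\nu_n}\|=\lambda$.*

## 3. Power kernels

In view of (2.3), the zeros of $\phi$ are controlled by the argument of $K_{0S}$. The following lemma holds for an arbitrary set $S$ of $n$ points in $(0,\infty)$.

**LEMMA 3.1.** *Consider (K.1) with $1\le\alpha\le2$. For $y\in(0,\infty)\setminus S$, $\operatorname{Re}z>0$ and $\operatorname{Im}z>0$, we have*

$$\operatorname{Im}\frac{K_{0S}(z,y)}{B(z)B(y)}<0.$$

**THEOREM 3.2.** *Consider (K.1) with $1\le\alpha\le2$. Let $n\geq0$, and let $\mu\in\mathcal T_+(K)$ have more than $n$ support points. Then $\phi_{n+1}$ has no non-real zero in $\Omega$, the weights of $\nu_n$ are positive, identity (2.4) holds, and*

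$$\|T_\mu-T_{\nu_n}\|=\lambda_{n+1}.$$

Identity (2.4) also solves an optimal quadrature problem in closed form.

**COROLLARY 3.3.** *In the setting of Theorem 3.2, among all rules with at most $n$ nodes in $(0,\infty)$, the least worst-case error for integrating the unit ball of $\mathcal A^1$ against $\mu$ is $\lambda_{n+1}$. The unique optimal rule is $\nu_n$.*

Both ends of the range of $\alpha$ are meaningful.

**PROPOSITION 3.4.** *(i) For $0<\alpha<1$ and $n=1$, there is a measure $\mu$ for which (1.1) fails.*

*(ii) For $\alpha>2$ and $n=0$, there is a measure $\mu$ for which the least error in Corollary 3.3 exceeds $\lambda_1$.*

*Remark 3.5.* For kernels of finite smoothness, (1.1) can fail by an unbounded factor. Take the totally positive kernel $\min(x,y)$ and Lebesgue measure on $[0,1]$, so that $\lambda_{n+1}\asymp n^{-2}$. Let $\nu$ have $n$ atoms. Let $f$ be the distance to $\{0\}\cup\operatorname{supp}\nu$, and let $g(x)=x$. Both functions have unit norm, and $((T_\mu-T_\nu)f\,|\,g)=\int_0^1xf(x)\,dx\ge c/(n+1)$. ⊲

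## 4. Gaussian kernel

For $K(x,y)=e^{-(x-y)^2/2}$, the weights (2.2) become, through Remark 2.1,

$$w_i=\frac1{\phi'(s_i)}\int\frac{\phi(y)}{y-s_i}\,e^{-(y-s_i)^2/2}\,d\mu(y).$$

**THEOREM 4.1.** *There is an absolute constant $C$ with the following property. Let $K(x,y)=e^{-(x-y)^2/2}$, and let $\mu$ be a finite positive measure with more than $n$ support points. Assume that either*

*(i) $\mu$ is supported in an interval of length $L$, and $n+1\ge CL^6$; or*

*(ii) $\mu$ is a Gaussian measure.*

*Then the weights of $\nu_n$ are positive, and $\|T_\mu-T_{\nu_n}\|=\lambda_{n+1}$.*

In (i), nothing is assumed about $\mu$ except the length of its support. For $L\le C^{-1/6}$, every $n$ is covered.

The proof of (i) takes place in (K.2) and has two steps. Set $N=n+1$, and let $S\subset[-L,L]$ and $y\in[-L,L]$. The Harish-Chandra–Itzykson–Zuber formula [8] states that

$$\det[e^{a_ib_j}]_{i,j\le N}=c_N\prod_{i<j}(a_j-a_i)(b_j-b_i)\int_{U(N)}e^{\operatorname{tr}(U\operatorname{diag}(a)U^*\operatorname{diag}(b))}\,dU,$$

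with $c_N>0$ and $dU$ the Haar probability measure. Let $I(z,y)$ be this integral for $a=(s_1,\dots,s_n,z)$ and $b=(s_1,\dots,s_n,y)$. Since $K_{0S}(z,y)$ is the ratio of this determinant to $\det[e^{s_is_j}]$, there is $c_S>0$ such that

$$K_{0S}(z,y)=c_S\,B(z)B(y)\,I(z,y),\qquad |I(z,y)|\le e^{L|z|}I(0,y).\tag{4.1}$$

The first step excludes non-real zeros from a large disc.

**LEMMA 4.2.** *For every $M\ge1$, there is $\delta_0>0$ with the following property. If $\sum_is_i=0$ and $L^6\le\delta_0N$, then*

$$\operatorname{Re}\Big[I(z,y)\prod_{i=1}^n(1-zs_i/N)\Big]>0\qquad\text{for }|z|\le M\sqrt N,\ y\in[-L,L].$$

The second step shows that the zeros outside this disc cost nothing.

**LEMMA 4.3.** *There is an absolute constant $r_0\ge1$ with the following property. Consider (K.2), with $\mu$ supported in $[-L,L]$, and let $r\ge\max(r_0,4\sqrt N,100L)$. If $\phi$ has no non-real zero in $\{|z|\le32r\}$, then $\|T_\mu-T_{\nu_n}\|=\lambda$.*

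## 5. Squared-kernel discrepancy and projection-based approximation

Let $D_\mu(\nu)=\|T_\mu-T_\nu\|^2_{\rm HS}$ be the SKD. Let $\tau_n=\sum_{j>n}\lambda_j^2$ be the least squared Hilbert–Schmidt error at rank $n$. For a finitely supported $\nu$, let $P_\nu$ be the orthogonal projection onto $\operatorname{span}\{k_s:s\in\operatorname{supp}\nu\}$, and let $K_\nu$ be the reproducing kernel of that space.

**COROLLARY 5.1.** *Assume the hypotheses of Theorem 3.2 or of Theorem 4.1. With the infimum taken over signed measures with at most $n$ atoms, we have*

$$\tau_n\le\inf_\nu D_\mu(\nu)\le D_\mu(\nu_n)\le\tau_n+2n\lambda_{n+1}^2\le(2n+1)\tau_n.$$

*Every positive $\nu$ with at most $n$ atoms and $D_\mu(\nu)\le D_\mu(\nu_n)$ satisfies*

$$\|K-K_\nu\|^2_{L^2(\mu\otimes\mu)}\le\|T_\mu-P_\nu T_\mu P_\nu\|^2_{\rm HS}\le(2n+1)\tau_n.$$

*Moreover, $\|T_\mu(I-P_{\nu_n})\|=\lambda_{n+1}$.*

When $\mu$ is a finite sum of unit Dirac measures, $\|K-K_\nu\|_{L^2(\mu\otimes\mu)}$ is the Frobenius error of the Nyström approximation of the kernel matrix. Under the above hypotheses, landmarks minimising the SKD are therefore within a factor $\sqrt{2n+1}$ of the truncated eigendecomposition, whatever the size of the matrix. For column sampling of general PSD matrices, no factor depending on $n$ alone is possible [20].

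*Remark 5.2.* By [5, Theorem 3.1], $D_\mu(\nu)$ is the squared worst-case quadrature error in the RKHS of $K^2$. In the cases covered, Corollary 5.1 thus determines the $n$-th minimal quadrature error in that space, up to a factor $\sqrt{2n+1}$, from the spectrum of $T_\mu$. ⊲

## 6. Concluding discussion

In the cases treated, restricting a rank-$n$ approximation to come from a positive quadrature costs nothing in operator norm. A non-convex problem over nodes and weights then reduces to one eigenvalue problem. The same nodes are optimal for the measure-based and projection-based schemes in operator norm, and the SKD gives relative-error guarantees.

These results concern one real variable, and the nodes need not be support points of $\mu$. Computing $\nu_n$ requires an eigenfunction, so it is a benchmark for first-order methods rather than a cheaper substitute for them. We have not determined whether (1.1) holds for all measures when $\alpha>2$, nor what happens for the Gaussian kernel when $n+1<CL^6$. We do not claim that the exponent $6$ is sharp.

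## Appendix A. Proofs

**Proof of Lemma 2.2.** The kernels considered are extended totally positive [13]. This means that $\det[K(x_i,y_j)]>0$ for increasing tuples, and that the same holds when repeated points are interpreted through derivatives.

Let $k$ be at most the number of support points. On increasing $k$-tuples, with the measure $\mu^{\otimes k}$, this determinant is a strictly positive integral kernel. Its non-zero eigenvalues are the products $\lambda_{j_1}\cdots\lambda_{j_k}$ with distinct indices. By Jentzsch's theorem, $\lambda_1\cdots\lambda_k$ is simple, and its eigenfunction $\det[\phi_i(x_j)]_{i,j\le k}$ has constant sign almost everywhere. Hence $\lambda_k>\lambda_{k+1}$. By the eigenvalue equation, this determinant is non-zero at every increasing tuple of $\mathscr X$, including confluent ones. So a non-zero element of $\operatorname{span}\{\phi_1,\dots,\phi_k\}$ has at most $k-1$ zeros in $\mathscr X$, counted with multiplicity.

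In particular, $\phi$ has at most $n$ zeros. Suppose that it changes sign at only $k<n$ interior points of the convex hull of the support. Choose $q\ne0$ in $\operatorname{span}\{\phi_1,\dots,\phi_{k+1}\}$ vanishing at these points. Then $q\phi$ has constant sign on the hull and vanishes at no more than $n$ points. Thus $\int q\phi\,d\mu\neq0$, which contradicts orthogonality. ∎

**Proof of Lemma 2.3.** Some $f\ne0$ in $\operatorname{span}\{\phi_1,\dots,\phi_{n+1}\}$ vanishes at the atoms of $\nu$. It satisfies $((T_\mu-T_\nu)f\,|\,f)=(T_\mu f\,|\,f)\ge\lambda\|f\|^2$.

If $\|T_\mu-T_\nu\|=\lambda$, then $f$ is a multiple of $\phi$, so the atoms lie in $S$. In addition, $T_\nu\succeq T_\mu-\lambda I$ is positive definite on $\operatorname{span}\{\phi_1,\dots,\phi_n\}$. This requires $n$ positive weights. ∎

**Proof of Lemma 2.4.** The functional

$$\Lambda(g)=\int g\,d\mu-\lambda\int g\,\frac{\bar\phi}{\phi}\,d\sigma$$

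is continuous on $\mathcal A^1$. For $\psi\in\mathcal H$, we have $\Lambda(\phi\psi)=(T_\mu\psi\,|\,\phi)-\lambda(\psi\,|\,\phi)=0$. Hence $\Lambda$ vanishes on every $g\in\mathcal V$ that vanishes on $S$. It is therefore a linear combination of the evaluations at $s_1,\dots,s_n$, first on $\mathcal V$ and then on $\mathcal A^1$ by density. By (2.1), $\Lambda(\ell_i)=w_i$, and (2.4) follows.

The operator $T_\mu-T_{\nu_n}$ is real and symmetric, so its norm can be tested on functions that are real on $\mathscr X$. For such an $f$, taking $g=f^2$ in (2.4) gives $|((T_\mu-T_{\nu_n})f\,|\,f)|\le\lambda\|f\|^2$. Lemma 2.3 gives the reverse inequality for the norm. ∎

**Proof of Lemma 3.1.** First let $1<\alpha<2$. Let $y_0<\dots<y_n$ enumerate $S\cup\{y\}$, and set $y_{n+1}=\infty$. We have

$$K_{0S}(z,y)=\sum_{j=0}^na_j(z+y_j)^{-\alpha},$$

with real $a_j$ not all zero, and this function vanishes on $S$. Define

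$$F(z)=\frac{(z+y)K_{0S}(z,y)}{B(z)}=K_{0S}(z,y)\,\frac{\prod_j(z+y_j)}{\prod_i(z-s_i)}.$$

This function is holomorphic off $(-\infty,-y_0]$. It is $O(|z|^{1-\alpha})$ at infinity and $O(|z+y_j|^{1-\alpha})$ near $-y_j$. Cauchy's formula therefore gives $F(z)=\int_{y_0}^\infty\theta(u)(z+u)^{-1}du$, where

$$\theta(u)=-\frac1\pi\operatorname{Im}F(-u+i0)=\frac{\sin\pi\alpha}{\pi}\,\frac{\prod_j(y_j-u)}{\prod_i(-u-s_i)}\sum_{y_j<u}a_j(u-y_j)^{-\alpha}.\tag{A.1}$$

We claim that $\theta$ has constant sign. Fix $u\in(y_k,y_{k+1})$, and set

$$d_j=a_j|u-y_j|^{-\alpha},\qquad\chi_i(t)=\Big(\frac{|u-t|}{s_i+t}\Big)^\alpha.$$

The vanishing at $s_i$ reads $\sum_jd_j\chi_i(y_j)=0$. The function $\chi_i$ vanishes at $u$ and is monotone on each side of $u$, with

$$|\chi_i'(t)|=\alpha(s_i+u)\,|u-t|^{\alpha-1}(s_i+t)^{-\alpha-1}.$$

Let $\kappa(t)$ be the sum of the $d_j$ for which $t$ lies between $y_j$ and $u$. Writing $\chi_i(y_j)$ as the integral of $|\chi_i'|$ between $y_j$ and $u$, we obtain

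$$\int\kappa(t)\,|u-t|^{\alpha-1}(s_i+t)^{-\alpha-1}dt=0,\qquad i=1,\dots,n.$$

The functions $(s_i+t)^{-\alpha-1}$ form a Chebyshev system, and $\kappa\not\equiv0$. So $\kappa$ has at least $n$ sign changes. But $\kappa$ is a step function carried by the $n+1$ bounded intervals cut out by $y_0,\dots,y_n,u$. Its $n+1$ values are therefore non-zero and alternate in sign.

The first value is $d_0$. The value on $(y_k,u)$ is the sum appearing in (A.1), which thus has the sign of $(-1)^ka_0$. Since $\prod_j(y_j-u)$ has sign $(-1)^{k+1}$, the claim follows.

As $K_{0S}(y,y)>0$, the sign of $\theta$ is that of $B(y)$. Hence

$$\frac{K_{0S}(z,y)}{B(z)B(y)}=\int_{y_0}^\infty\frac{|\theta(u)/B(y)|}{(z+y)(z+u)}\,du.$$

For $z$ in the open first quadrant, $(z+y)(z+u)$ has argument in $(0,\pi)$. This proves the lemma for $1<\alpha<2$.

For $\alpha\in\{1,2\}$, the non-strict inequality follows by continuity in $\alpha$. If equality held at some point, the quotient would be constant in $z$, by the open mapping theorem. This is impossible, since it is non-zero at $z=y$ and tends to $0$ at infinity. ∎

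**Proof of Theorem 3.2.** By (2.3) and Lemma 3.1, $v=\phi/B$ has negative imaginary part in the first quadrant. It is positive on $(0,\infty)$, and $v(\bar z)=\overline{v(z)}$. So $v$ maps $\Omega$ into $\mathbb C\setminus(-\infty,0]$. In particular, $v$ has no zeros and $\operatorname{Re}\sqrt v>0$.

We apply Lemma 2.4 with the dense subspace $\mathcal V=\mathcal A^1\cap\mathcal H$. If $g\in\mathcal V$ vanishes on $S$, then $g/B\in\mathcal H$. For $\varepsilon>0$, it follows that $\psi_\varepsilon=(g/B)(\sqrt v+\varepsilon)^{-2}\in\mathcal H$. The function

$$\phi\psi_\varepsilon=g\,\frac{v}{(\sqrt v+\varepsilon)^2}$$

is dominated by $|g|$, and converges to $g$ $\sigma$-almost everywhere as $\varepsilon\to0$. It thus converges in $\mathcal A^1$. Lemma 2.4 gives (2.4) and the norm, and Lemma 2.3 gives the positivity of the weights. ∎

**Proof of Corollary 3.3.** By (2.4), the error of $\nu_n$ is at most $\lambda$. Given any rule, choose a real $f\ne0$ in $\operatorname{span}\{\phi_1,\dots,\phi_{n+1}\}$ vanishing at its nodes. Then $\|f^2\|_{\mathcal A^1}=\|f\|^2$, and the error on $f^2$ is at least $\lambda\|f\|^2$.

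If the rule is optimal, then $f$ is a multiple of $\phi$, so the nodes lie in $S$. By the Hahn–Banach theorem, the error functional is $g\mapsto\int gb\,d\sigma$ for some $b$ with $|b|\le\lambda$. Its value at $\phi^2$ is $\lambda\int|\phi|^2d\sigma$, which forces $b=\lambda\bar\phi/\phi$. The rule is therefore $\nu_n$. ∎

**Proof of Proposition 3.4.** (i) We use the kernel $(1-xy)^{-\alpha}$ and $\mu=\frac12(\delta_a+\delta_{-a})$. Then $\phi_2$ is odd and $\lambda_2=\alpha a^2+O(a^6)$. By Lemma 2.3, a measure attaining $\lambda_2$ has the form $\nu=w\delta_0$. The functions $e_0=1$ and $e_2=\sqrt{\alpha(\alpha+1)/2}\,x^2$ have unit norm, and

$$((T_\mu-T_\nu)e_2\,|\,e_0)=\sqrt{\alpha(\alpha+1)/2}\;a^2.$$

For $\alpha<1$ and small $a$, this exceeds $\lambda_2$.

(ii) Since $\pi/\alpha<\pi/2$, there exist $0<a<b$ and $z_0\in\Omega$ with $\arg\frac{z_0+a}{z_0+b}=\pi/\alpha$. Hence there is a positive measure $\rho$ with support $\{a,b\}$ such that $\phi=\int k_y\,d\rho(y)$ vanishes at $z_0$. For $\mu=\rho/\phi$, the function $\phi$ is a positive eigenfunction, so it is the first one and $\lambda_1=1$.

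Suppose that the least error were $1$. As in the previous proof, we would have $\int g\,d\mu=\int g\,(\bar\phi/\phi)\,d\sigma$ on $\mathcal A^1$. Taking $g=\phi k_{z_0}/\beta_{z_0}$ and using (2.1) gives $\int(k_{z_0}/\beta_{z_0})\,d\rho=0$. Together with $\int k_{z_0}\,d\rho=0$, this forces $\beta_{z_0}(a)=\beta_{z_0}(b)$, which is false. ∎

**Proof of Lemma 4.2.** Set $\delta=L^6/N$ and $Y=\operatorname{diag}(s_1,\dots,s_n,y)$. Implicit constants depend only on $M$, and $\delta$ is taken small. Since $N\ge1$, we have

$$L^j/\sqrt N\le\delta^{j/6},\qquad j=1,2,3.\tag{A.2}$$

*Step 1: conditioning.* Let $U$ be Haar distributed, with last column $u$. Set $\Pi_0=uu^*$ and $X=U\operatorname{diag}(s_1,\dots,s_n,0)U^*$. The function

$$Z\mapsto\int_{U(n)}\exp\operatorname{tr}\big(U'\operatorname{diag}(s_1,\dots,s_n)U'^*Z\big)\,dU'$$

is entire on $n\times n$ matrices and invariant under unitary conjugation. It is therefore invariant under all similarities. For a rank-one idempotent $\Pi$ on $\mathbb C^N$, let $J(\Pi)$ be its value at the restriction of $(I-\Pi)Y$ to $\ker\Pi$. Then

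$$I(z,y)=\mathbb E\big[e^{z\operatorname{tr}(\Pi_0Y)}J(\Pi_0)\big],\qquad J(W\Pi_0W^{-1})=\mathbb E\big[e^{\operatorname{tr}(XW^{-1}YW)}\,\big|\,u\big]$$

for every invertible $W$ depending only on $u$.

If $W-I$ has rank at most $2$, the identity $W^{-1}YW-Y=W^{-1}[Y,W-I]$ gives

$$\big|\operatorname{tr}\big(X(W^{-1}YW-Y)\big)\big|\le4L^2\,\|W^{-1}\|\,\|W-I\|.\tag{A.3}$$

Any two unit vectors are related by a unitary $W$ of this kind. So the positive function $u\mapsto J(\Pi_0)$ varies by a factor at most $e^{8L^2}$.

*Step 2: a change of variables.* For $|z|\le M\sqrt N$, set

$$\Delta=(I-zY/N)^{-1/2},\qquad\Pi=\frac{\Delta uu^*\Delta}{u^*\Delta^2u},\qquad b=\operatorname{tr}(\Pi Y).$$

For real $z$, the matrix $\Pi$ is the orthogonal projection onto the direction $u'$ of a complex Gaussian vector with covariance $\Delta^2$. The density of $u'$ with respect to the uniform law is $\det(\Delta^{-2})\,(u'^*\Delta^{-2}u')^{-N}$, and $u'^*\Delta^{-2}u'=1-zb/N$. Hence

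$$I(z,y)\det(I-zY/N)=\mathbb E\big[e^{zb}(1-zb/N)^NJ(\Pi)\big].\tag{A.4}$$

By (A.2), $\|\Pi-\Pi_0\|=O(L/\sqrt N)$ is small throughout the disc $|z|\le M\sqrt N$. The matrix $W=I+(\Pi-\Pi_0)(2\Pi_0-I)$ is then invertible and holomorphic in $z$. It satisfies $W\Pi_0=\Pi W$, and $W-I$ has rank at most $2$. Both sides of (A.4) are therefore holomorphic, and (A.4) holds on the whole disc.

*Step 3: estimates.* Let $b_0=u^*Yu$. By (A.2) and (A.3),

$$J(\Pi)=J(\Pi_0)\big(1+O(\delta^{1/2})\big),\qquad b=b_0+O(\delta^{1/3}).$$

Also $|zb+N\log(1-zb/N)|\le|zb|^2/N\le M^2|b|^2$. The integrand in (A.4) is thus $J(\Pi_0)\,\Theta$, where:

- $\Theta=1+O(\delta^{1/6})$ on the event $|b_0|\le2\delta^{1/12}$;
- $|\Theta|\le e^{O(1+L^2)}$ everywhere.

The variable $b_0$ is a $2L$-Lipschitz function of $u$. Its mean is $y/N$, because $\sum_is_i=0$, and $|y|/N\le\delta^{1/12}$. By concentration on the sphere [15], there is an absolute $c>0$ such that

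$$\mathbb P\big(|b_0|>2\delta^{1/12}\big)\le2e^{-c\,\delta^{1/6}N/L^2}.$$

Now $N/L^2\ge\delta^{-1/3}\max(1,L^2)$. Using the bound $e^{8L^2}$ from Step 1, we obtain

$$\frac{\mathbb E[J(\Pi_0)\,|\Theta-1|]}{\mathbb E[J(\Pi_0)]}\le O(\delta^{1/6})+\exp\Big(O(1+L^2)-c\,\delta^{-1/6}\max(1,L^2)\Big).$$

This tends to $0$ with $\delta$, uniformly in all other parameters. The right-hand side of (A.4) is therefore non-zero, with argument tending to $0$. Finally,

$$\det(I-zY/N)=(1-zy/N)\prod_i(1-zs_i/N),$$

and $zy/N=O(\delta^{1/6})$. The lemma follows. ∎

**Proof of Lemma 4.3.** We rescale $\mu$ so that $\lambda=1$, and write $E=T_\mu-T_{\nu_n}$. Since $\phi$ vanishes on $S$, we have $E\phi=\phi$.

*Step 1: a truncated symbol.* Define

$$V(z)=\int\frac{e^{\bar z(y-z)}}{z-y}\,d\rho(y).$$

As distributions, $\bar\partial V=\pi\rho-e^{-|z|^2}\bar\phi$. For $R>L$, set

$$\mathcal J_R(\psi)=\int_{|z|<R}\psi\,\bar\phi\,d\sigma+\frac1{2\pi i}\oint_{|z|=R}\psi\,V\,dz.$$

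By Stokes' formula, $\mathcal J_R(\psi)=\int\psi\,d\rho$ when $\psi$ is holomorphic on the closed disc. Also by Stokes' formula, $\mathcal J_R(k_{s_i}/\beta_{s_i})$ does not depend on $R>L$. Letting $R\to\infty$ and using (2.1), we find that this quantity is $0$.

Let $g$ be entire and $L<R\le32r$. The function $(g-\sum_ig(s_i)\ell_i)/\phi$ is holomorphic on the closed disc of radius $R$. Applying the two preceding facts gives

$$\int g\,d(\mu-\nu_n)=\int_{|z|<R}g\,\frac{\bar\phi}{\phi}\,d\sigma+\frac1{2\pi i}\oint_{|z|=R}g\,\frac V\phi\,dz.\tag{A.5}$$

*Step 2: the boundary term.* By (2.3) and (4.1), $|v(z)|\le v(0)e^{L|z|}$. Since $v$ has no zero in $\{|z|\le32r\}$, the Borel–Carathéodory inequality applied to $\log(v/v(0))$ gives $|v'/v|\le8L$ for $|z|\le16r$. For $|z|\ge r$, we have $|B'/B|\le2n/r\le r/8$. Hence

$$|\phi'/\phi|\le r/4\qquad\text{for }r\le|z|\le16r.\tag{A.6}$$

Let $z=Re^{i\vartheta}$ with $r\le R\le8r$, and let $z_t=(R+t)e^{-i\vartheta}$ for $t\ge0$. If $|z_t|\le16r$, then $|v(z_t)|\le|v(z)|e^{8Lt}$. Otherwise $t\ge R$, and

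$$|v(z_t)|\le v(0)e^{L(R+t)}\le|v(z)|e^{9LR+Lt}\le|v(z)|e^{10Lt}.$$

In both cases, $|\phi(z_t)|\le|\phi(z)|e^{rt/4}$. Writing $(z-y)^{-1}$ as a Laplace integral gives

$$V(z)=e^{-R^2}e^{-i\vartheta}\int_0^\infty e^{-Rt}\phi(z_t)\,dt.$$

Consequently,

$$|V(z)/\phi(z)|\le2R^{-1}e^{-R^2}\qquad\text{for }r\le R\le8r.\tag{A.7}$$

*Step 3: a differential inequality.* Suppose that $\|f\|^2\mp(Ef\,|\,f)<0$ for one choice of sign and some $f\in\mathcal H$ that is real on $\mathbb R$. Let $h=f/\phi$, and let $h_0\in\mathbb R$ be its mean on the circle $|z|=2r$.

For the upper sign, we set $\eta=\operatorname{Im}h$. Since $E\phi=\phi$, we may replace $f$ by $f-h_0\phi$ and assume that $h_0=0$. For the lower sign, we set $\eta=\operatorname{Re}h$. In both cases,

$$|f|^2\mp\operatorname{Re}(f^2\bar\phi/\phi)=2\eta^2|\phi|^2.$$

Define

$$m(t)=\frac{e^{-t}}{2\pi}\int_0^{2\pi}|f(\sqrt t\,e^{i\vartheta})|^2d\vartheta,\qquad G(t)=\int_t^\infty m,\qquad\Sigma(t)=2\int_{|z|^2<t}\eta^2|\phi|^2d\sigma.$$

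Then $G(t)=\int_{|z|^2>t}|f|^2d\sigma$, and $\Sigma$ is non-negative and non-decreasing. From (A.5) with $g=f^2$, and from (A.7), we obtain

$$\Sigma(t)+G(t)-2m(t)\le\|f\|^2\mp(Ef\,|\,f)<0,\qquad r^2\le t\le64r^2.$$

Since $G'=-m$, this gives both $G(4r^2)<2m(4r^2)$ and $(e^{t/2}G)'<-\frac12e^{t/2}\Sigma$. Integrating the second inequality over $[4r^2,64r^2]$ yields

$$2e^{2r^2}m(4r^2)>\big(e^{32r^2}-e^{9r^2/2}\big)\,\Sigma(9r^2).\tag{A.8}$$

*Step 4: contradiction.* The function $h$ is holomorphic on the annulus $A=\{r<|z|<3r\}$, where $\eta$ is harmonic and $|h'|=|\nabla\eta|$. Interior estimates for harmonic functions bound $|\eta|$ and $r|h'|$ on $|z|=2r$ by an absolute multiple of $r^{-1}\|\eta\|_{L^2(A)}$. The mean $h_0$ is either $0$ or the mean of $\eta$. Hence, with $C_1$ absolute,

$$\max_{|z|=2r}|h|^2\le C_1r^{-2}\int_A\eta^2\,dA.$$

Any point of $A$ is joined to any point of the circle $|z|=2r$ by a path in $A$ of length less than $8r$. By (A.6), the maximum of $|\phi|^2e^{-|z|^2}$ on this circle is at most $e^{4r^2+5r^2}$ times its infimum on $A$. Therefore

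$$m(4r^2)\le C_2\,e^{9r^2}\,\Sigma(9r^2),$$

with $C_2$ absolute. This contradicts (A.8) once $r_0$ is large enough. Thus $\|E\|\le1$, and Lemma 2.3 gives equality. ∎

**Proof of Theorem 4.1.** (i) We may assume that $n\ge1$. Translate the line so that $\sum_is_i=0$. By Lemma 2.2, the support of $\mu$ then lies in $[-L,L]$. We pass to (K.2) through Remark 2.1.

Set $r=\max(r_0,4)\sqrt N$ and $M=32\max(r_0,4)$. If $C$ is large enough, Lemma 4.2 applies, and (A.2) gives $r\ge100L$. By (2.3) and (4.1),

$$v(z)=c_S\int I(z,y)\,B(y)\,d\rho(y),$$

where $B\rho$ is positive. By Lemma 4.2, $v(z)\prod_i(1-zs_i/N)$ has positive real part for $|z|\le32r$. So $v$ has no zero there, and Lemma 4.3 gives the norm. Lemma 2.3 gives the positivity of the weights.

(ii) We centre $\mu$ and pass to (K.2). The classical eigenfunction formula [18, §4.3.1] shows that $\phi$ is a multiple of $e^{az^2}H_n(cz)$, with $H_n$ the Hermite polynomial, $c>0$ and $0<a<\frac12$. If a polynomial $g$ vanishes on $S$, then $g/\phi$ is a polynomial times $e^{-az^2}$, which belongs to $\mathcal H$. Polynomials are dense in $\mathcal A^1$, so Lemmas 2.4 and 2.3 apply. ∎

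**Proof of Corollary 5.1.** The lower bound $\tau_n$ is the Eckart–Young theorem. Let $E=T_\mu-T_{\nu_n}$, so that $\|E\|=\lambda$.

Since $T_\mu\succeq0$ and $T_{\nu_n}$ has rank $n$, the operator $E$ has at most $n$ negative eigenvalues. Since $E\preceq T_\mu$, its $j$-th positive eigenvalue is at most $\min(\lambda,\lambda_j)$. Summing squares gives $D_\mu(\nu_n)\le2n\lambda^2+\tau_n$.

The second display follows from the inequalities

$$\|K-K_\nu\|^2_{L^2(\mu\otimes\mu)}\le\|T_\mu-P_\nu T_\mu P_\nu\|^2_{\rm HS}\le D_\mu(\nu)$$

of [5, Lemmas 3.10 and 3.12].

Finally, $T_\mu(I-P_{\nu_n})=E(I-P_{\nu_n})$ has norm at most $\lambda$, and it maps $\phi$ to $\lambda\phi$. ∎

## References

[1] V. M. Adamyan, D. Z. Arov and M. G. Krein, Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem, *Mat. Sb.* 86 (1971).

[2] L. Baratchart, V. A. Prokhorov and E. B. Saff, Best meromorphic approximation of Markov functions on the unit circle, *Found. Comput. Math.* 1 (2001).

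[3] G. Beylkin and L. Monzón, On approximation of functions by exponential sums, *Appl. Comput. Harmon. Anal.* 19 (2005).

[4] F. R. Gantmacher and M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, AMS Chelsea, 2002.

[5] B. Gauthier, Nyström approximation and reproducing kernels: embeddings, projections and squared-kernel discrepancy, preprint, 2021.

[6] B. Gauthier and J. A. K. Suykens, Optimal quadrature-sparsification for integral operator approximation, *SIAM J. Sci. Comput.* 40 (2018).

[7] K. Glover, All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds, *Internat. J. Control* 39 (1984).

[8] Harish-Chandra, Differential operators on a semisimple Lie algebra, *Amer. J. Math.* 79 (1957); C. Itzykson and J.-B. Zuber, The planar approximation II, *J. Math. Phys.* 21 (1980).

[9] S. Hayakawa, H. Oberhauser and T. Lyons, Positively weighted kernel quadrature via subsampling, *NeurIPS*, 2022.

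[10] H. Hedenmalm, B. Korenblum and K. Zhu, *Theory of Bergman Spaces*, Springer, 2000.

[11] M. Hutchings and B. Gauthier, Local optimisation of Nyström samples through stochastic gradient descent, arXiv:2203.13284.

[12] S. Janson, J. Peetre and R. Rochberg, Hankel forms and the Fock space, *Rev. Mat. Iberoamericana* 3 (1987).

[13] S. Karlin, *Total Positivity*, Stanford University Press, 1968.

[14] T. Karvonen and S. Särkkä, Gaussian kernel quadrature at scaled Gauss–Hermite nodes, *BIT* 59 (2019).

[15] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

[16] A. A. Melkman and C. A. Micchelli, Spline spaces are optimal for $L^2$ $n$-width, *Illinois J. Math.* 22 (1978).

[17] S. Neumayer, M. Schäfer and T. Ullrich, Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature, arXiv:2610.32699.

[18] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*, MIT Press, 2006.

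[19] S. Treil and A. Volberg, A fixed point approach to Nehari's problem and its applications, *Oper. Theory Adv. Appl.* 71 (1994).

[20] S. Wang and Z. Zhang, Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling, *J. Mach. Learn. Res.* 14 (2013).

[21] H. Xiao, V. Rokhlin and N. Yarvin, Prolate spheroidal wavefunctions, quadrature and interpolation, *Inverse Problems* 17 (2001).

[22] K. Zhu, *Analysis on Fock Spaces*, Springer, 2012.
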